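# Acceleration by Step Sizes Alone for Variational Inequality and Fixed Point Problems with Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical projection algorithm for monotone variational inequalities whose problem function is $L$-Lipschitz and has bounded asymmetry. This means that its circulation around any triangle is at most $\gamma$ times its monotonicity along the sides. Such a function need not be a gradient. The condition follows, for example, from the norm condition of Pang and Chan with a constant less than one.

We construct step sizes, depending only on $\gamma$ and $L$, for which the iterates converge whenever a solution exists. In every dimension, a predetermined one of the first $N$ iterates has residual $O(N^{-1-c/\gamma})$, where $c>0$ is a very small absolute constant. The algorithm uses no momentum, memory or line search. For large $\gamma$, the order $1/\gamma$ of the gain in the exponent is optimal among all deterministic methods that evaluate the problem function. We apply the result to over-relaxed fixed point iterations, including cyclic projections, and to transportation networks with diagonally dominant link interactions.

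## 1 Introduction

Equilibrium models in economics and transportation are usually asymmetric: the effect of one activity on a second differs from the effect of the second on the first. They therefore lead to variational inequalities rather than to minimization problems. Given a nonempty, closed, convex set $K\subseteq R^n$ and a function $f:K\to R^n$, the variational inequality problem is

$$VI(f,K):\quad\text{find } x^*\in K \text{ such that } f(x^*)^t(x-x^*)\ge 0\ \text{ for all } x\in K. \tag{1}$$

When $K=R^n$ and $f=I-T$, this is the problem of finding a fixed point of $T$. The simplest method for (1) is the projection algorithm

$$x_{k+1}=Pr_K(x_k-\rho_kf(x_k)). \tag{2}$$

For fixed point problems it is the averaging scheme $x_{k+1}=(1-\rho_k)x_k+\rho_kT(x_k)$.

Magnanti and Perakis [15] examined what a choice of weights can do for classical algorithms of this kind. They showed that weights in $(0,1)$ give convergence under nonexpansive estimates. They also related two restrictions on asymmetry: strong-f-monotonicity (cocoercivity), and the norm condition of Pang and Chan [19] with constant one. We ask the quantitative question: *for which asymmetric problems can the weights alone improve the order of convergence?*

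The benchmark is a residual of order $1/N$ after $N$ steps. Bounded step sizes cannot do better, even for $f(x)=\lambda x$ on the line. Anchored methods attain this order for nonexpansive maps (Lieder [14]) and for Lipschitz monotone problems (Cai, Oikonomou and Zheng [8]). Under strong-f-monotonicity alone, no deterministic method improves it (Park and Ryu [20]).

Occasional long steps are known to help in two settings. For linear systems the idea goes back to Young [23]; see [10] and [18] for the asymmetric case. For gradients of smooth convex functions, Altschuler and Parrilo [1] and Grimmer, Shu and Wang [11] proved that step sizes alone improve the exponent, and Bok and Altschuler [4] extended this result to projected gradient methods. The first theory rests on polynomials in a fixed matrix, and the second on exact cancellations among function values. Neither tool is available for a nonlinear asymmetric function.

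Other accelerated methods for asymmetric problems use momentum. Those of Azizian et al. [2] have local guarantees, and that of Lee, Ryu and Yun [13] needs separate access to a gradient part of $f$.

We show that long steps need neither linearity nor a potential. Our main results are the following.

1. If $f$ is Lipschitz, has asymmetry at most $\gamma$ (Definition 1), and (1) is solvable, then (2) with a fixed sequence of positive step sizes converges. A predetermined iterate among the first $N$ has residual $O(N^{-1-c/\gamma})$ (Theorem 1).
2. If, in particular, the numerical ranges of the Jacobian matrices lie in a sector of half-angle $\varphi\in(0,\pi/2)$, the gain in the exponent is at least a constant times $\cos\varphi$. No deterministic method gains more than $\cos\varphi$ uniformly in the dimension (Theorems 2 and 3).
3. For the classes defined by a convex numerical range in Corollary 2, step sizes alone beat $1/N$ by a power of $N$ whenever any deterministic method does.

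We know of no earlier acceleration by step sizes alone for a general class of nonlinear functions that are not gradients. The constant $c$ that we obtain is far too small to be of computational use. For gradients, the exponents in [1] and [4] are much better.

We borrow from [1] and [11] the idea of building step sizes recursively, with one new long step at each level. The analysis is different. We compare the iterates with the continuous flow, show that bounded asymmetry makes this flow smooth out errors with almost no loss, and taper the steps on both sides of each long step so that the losses are summable.

Section 2 proves the main theorem. Section 3 relates the asymmetry condition to classical conditions, proves the lower bound, and treats fixed point problems. Section 4 considers transportation networks, and Section 5 lists open questions. We close this introduction with the definitions that we need.

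Let $N_K(x)$ be the normal cone of $K$ at $x$. The **residual** of $x\in K$ is

$$r(x)=\min\{\|f(x)+\nu\|:\ \nu\in N_K(x)\}.$$

It vanishes exactly at the solutions of (1), equals $\|f(x)\|$ when $K=R^n$, and satisfies $f(x)^t(x-y)\le r(x)\|x-y\|$ for all $y\in K$.

For triples $v=(v_1,v_2,v_3)$ and $x=(x_1,x_2,x_3)$ of vectors, with indices taken modulo 3, let

$$D(v,x)=\sum_i(v_i-v_{i+1})^t(x_i-x_{i+1}),\qquad \Gamma(v,x)=\sum_iv_i^t(x_{i+1}-x_{i-1}).$$

**Definition 1.** *Let $\gamma\ge1$. The function $f$ has **asymmetry at most $\gamma$** on $K$ if it is monotone and, for all $x_1,x_2,x_3\in K$ and $v_i=f(x_i)$,*

$$|\Gamma(v,x)|\le\gamma\,D(v,x). \tag{3}$$

We will use the identity

$$\sum_iv_i^t(x_i-x_{i\pm1})=\tfrac12\,[D(v,x)\mp\Gamma(v,x)]. \tag{4}$$

It shows that (3) with $\gamma=1$ is 3-cyclic monotonicity. In particular, gradients of convex functions and normal cones satisfy (3) with $\gamma=1$.

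## 2 Long step schemes for solving variational inequality problems

In this section $f$ is $L$-Lipschitz and has asymmetry at most $\gamma$ on $K$.

**The Projection Algorithm**

STEP 0: Choose $x_0\in K$.

STEP $k+1$: Set $x_{k+1}=Pr_K\big(x_k-\frac{h_k}{L}f(x_k)\big)$.

Dividing $f$ by $L$ does not affect (3), so in the proofs we take $L=1$.

The operator $A=f+N_K$ is maximal monotone with domain $K$ [22]. It satisfies (3) for all choices $v_i\in A(x_i)$, because both summands do. We use the following facts about its flow [6, Theorem 3.1]. For each $x\in K$ there is a unique Lipschitz curve $u(t)=S_tx$ in $K$ with $u(0)=x$ and $-u'(t)\in A(u(t))$ almost everywhere. Moreover:

- $\|u'(t)\|=r(u(t))$ almost everywhere;
- $r(S_tx)$ is nonincreasing in $t$;
- each map $S_t$ is nonexpansive.

### 2.1 Comparison with the flow

The first lemma does not use the asymmetry bound. Comparisons of this type are standard; see [21].

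**LEMMA 1:**

Let $x,y\in K$, $h>0$ and $x^+=Pr_K(x-hf(x))$. Then

$$r(x^+)\le(1+h)\big[r(y)+(1+2/h)\|x-y\|\big], \tag{5}$$

$$\|x^+-S_hy\|^2\le\|x-y\|^2+2h^2\max(r(x),r(y))^2. \tag{6}$$

In particular, $r(x^+)\le(1+h)r(x)$.

*Proof:* Write $g=(x-x^+)/h=f(x)+\nu^+$, with $\nu^+\in N_K(x^+)$. Choose $\nu\in N_K(x)$ with $\|f(x)+\nu\|=r(x)$. Since $x=Pr_K(x+h\nu)$, we have $\|g\|\le r(x)$.

Since $g+f(x^+)-f(x)\in A(x^+)$, we have $r(x^+)\le(1+h)\|g\|$. As a function of $x$, the vector $g$ is $(1+2/h)$-Lipschitz, and its norm at $y$ is at most $r(y)$. This proves (5).

Let $w\in A(u)$ for some $u\in K$. Monotonicity of $f$ and the definition of the normal cone give

$$(g-w)^t(x-u)\ge(\nu^+)^t(x-u)\ge(\nu^+)^t(x-x^+)=h(\|g\|^2-f(x)^tg).$$

Since $\nu^tg\ge0$, we have $f(x)^tg\le r(x)\|g\|$. Now take $u=S_ty$ and $w=-u'$. For almost every $t\in[0,h]$,

$$\frac{d}{dt}\|x-tg-u\|^2=-2(g-w)^t(x-u)+2t(g-w)^tg\le2h\big(r(x)\|g\|-\|g\|^2\big)+2t\big(\|g\|^2+r(y)\|g\|\big).$$

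The integral of the right side over $[0,h]$ is

$$h^2\big(2r(x)\|g\|-\|g\|^2+r(y)\|g\|\big)\le h^2\big(r(x)^2+r(x)r(y)\big).$$

This proves (6). Q.E.D.

The next lemma is the only place in this section where (3) is used. Smoothing by nonlinear flows is a classical phenomenon, due to Brézis [5] for subdifferentials. We need a version without a potential in which the coefficient of $r(y)$ is exactly one and the dependence on $\gamma$ is linear.

**LEMMA 2:**

For all $x,y\in K$, $T>0$ and $\sigma>0$,

$$r(S_Tx)\le r(y)+\sigma\,r(x)+\frac{4\gamma\|x-y\|}{\sigma^2T}. \tag{7}$$

In particular,

$$r(x)\le R\ \text{ and }\ \gamma\|x-y\|\le\sigma^3RT\quad\text{imply}\quad r(S_Tx)\le r(y)+5\sigma R. \tag{8}$$

*Proof:* Let $u(t)=S_tx$. For $t\ge0$ and $s>0$, consider the three points $u(t)$, $u(t+s)$, $u(t+2s)$, and let $v_1,v_2,v_3$ be the values of $-u'$ at these times. Put

$$a=u(t)-u(t+s),\qquad b=u(t+s)-u(t+2s),\qquad m_s(t)=a-b.$$

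For almost every $(t,s)$ we have $\partial_sm_s=2(v_2-v_3)$, and the quantity $D$ for this triple is

$$D=-\tfrac12\,\partial_t\big(\|a\|^2+\|b\|^2+\|a+b\|^2\big).$$

By (4),

$$\tfrac12(D-\Gamma)=v_1^ta+v_2^tb-v_3^t(a+b)=(v_1-v_2)^ta+2(v_2-v_3)^tb+(v_2-v_3)^t(a-b).$$

The first two terms on the right are nonnegative, and the last is $\frac14\partial_s\|m_s\|^2$. Thus (3) gives $\partial_s\|m_s\|^2\le4\gamma D$.

The curve $u$ has speed at most $r(x)$, so $\int_0^TD\,dt\le3s^2r(x)^2$. Integrating over $s\in[0,h]$, we obtain

$$\int_0^T\|m_h(t)\|^2dt\le4\gamma h^3r(x)^2. \tag{9}$$

Let $e_h(t)=\|u(t+h)-u(t)\|/h$. The parallelogram law states that

$$e_h(t)^2=e_{2h}(t)^2+\frac{\|m_h(t)\|^2}{4h^2}+\frac{e_h(t)^2-e_h(t+h)^2}{2}.$$

The integral of the last term over $[0,T]$ is at most $hr(x)^2/2$. Hence, by (9),

$$\int_0^Te_h^2\,dt\le\int_0^Te_{2h}^2\,dt+2\gamma h\,r(x)^2.$$

Fix $\bar h>0$ and add these inequalities for $h=\bar h/2,\bar h/4,\dots$. As $h\to0$, $e_h(t)$ tends boundedly to $r(u(t))\ge r(S_Tx)$ for almost every $t\le T$. Therefore

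$$T\,r(S_Tx)^2\le\int_0^Te_{\bar h}^2\,dt+2\gamma\bar h\,r(x)^2.$$

The curve $S_ty$ has speed at most $r(y)$ and stays within $\|x-y\|$ of $u(t)$. So $e_{\bar h}\le r(y)+2\|x-y\|/\bar h$. Choosing $\bar h=\sigma^2T/(2\gamma)$ and taking square roots proves (7), and (8) follows. Q.E.D.

### 2.2 Blocks of steps

A **block** $W=(h_0,\dots,h_{N-1})$ is a finite sequence of positive step sizes. Its **duration** is $\tau=\sum h_k$. Starting from $x_0=x$, it produces iterates $x_0,\dots,x_N$, and we write $Wx=x_N$. For $R\ge0$, let

$$E(W,x,R)=2\sum_{k<N}h_k^2\max(r(x_k),R)^2.$$

This quantity is nondecreasing in $R$ and additive when blocks are concatenated. By (6),

$$\|Wx-S_\tau y\|^2\le\|x-y\|^2+E(W,x,R)\qquad\text{whenever } r(y)\le R. \tag{10}$$

**Definition 2.** *A block $W$ of duration $\tau$ is **$\eta$-accurate** if, for every problem with $L=1$ and asymmetry at most $\gamma$, every $x\in K$ and every $R\ge r(x)$,*

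$$\gamma^2E(W,x,R)\le\eta^6\tau^2R^2, \tag{11}$$

$$r(Wx)\le r(S_{\tau/2}x)+\eta R. \tag{12}$$

An accurate block follows the flow, and its last point has a residual nearly as small as the flow has at half time. Our aim is to build accurate blocks whose duration greatly exceeds their number of steps. We begin with blocks for which the number of steps does not matter.

**LEMMA 3:**

For every $\tau\ge1$ and $\eta>0$ there is an $\eta$-accurate block of duration $\tau$.

*Proof:* Take $M$ equal steps of total length $\tau-h$, followed by one step of size $h\le1/2$. By Lemma 1, all residuals are at most $e^\tau R$. Thus $E\le2e^{2\tau}(\tau^2/M+h^2)R^2$. By (10),

$$\|x_M-S_{\tau-h}x\|\le e^\tau\tau\sqrt{2/M}\,R.$$

Applying (5) with $y=S_{\tau-h}x$ gives

$$r(Wx)\le r(S_{\tau/2}x)+hR+(1+h)(1+2/h)e^\tau\tau\sqrt{2/M}\,R.$$

Choose first $h$ small and then $M$ large, in terms of $\tau$, $\eta$ and $\gamma$ only. Q.E.D.

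Inequality (12) allows the residual to grow by a factor $1+\eta$. The next lemma shows that this growth does not accumulate under repetition.

**LEMMA 4:**

Let $W$ be $\eta$-accurate, with $\eta\le2^{-11}$ and duration $\tau$. Let $U=W^M$ consist of $M$ copies of $W$, and let $T=M\tau$. If $r(x)\le R$, then

$$\gamma^2E(U,x,R)\le4\frac{\eta^6}{M}T^2R^2,\qquad r(Ux)\le r(S_{T/2}x)+\frac R8. \tag{13}$$

*Proof:* We use induction on $M$. The induction hypothesis gives $r(W^ix)\le2R$ for $0\le i<M$. Applying (11) with $2R$ to each copy proves the first inequality.

For the second, let $M_0=M$ and $M_{l+1}=\lfloor M_l/2\rfloor$, and let $k$ be the index with $M_k=1$. Divide the copies into consecutive groups of sizes $w_l=\lceil M_l/2\rceil$ for $0\le l\le k$. Then

$$w_0\ge M/2,\qquad w_k=1,\qquad 2^{k-l-1}\le w_l\le3w_{l+1}\quad(l<k).$$

Let $z_l$ be the point at which group $l$ starts. Put $p_l=r(S_{w_l\tau}z_l)$ for $l<k$, and $p_k=r(S_{\tau/2}z_k)$. In all cases $p_0\le r(S_{T/2}x)$.

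For $l<k$, (10) and (11) give

$$\gamma\|z_{l+1}-S_{w_l\tau}z_l\|\le\eta^3\tau\sqrt{w_l}\cdot2R.$$

The flow that defines $p_{l+1}$ runs for a time of at least $w_l\tau/6$. Hence (8) applies with the bound $2R$ and $\sigma=2\eta w_l^{-1/6}$, and gives

$$p_{l+1}\le p_l+20\eta w_l^{-1/6}R.$$

Since $\sum_{i\ge0}2^{-i/6}<10$, we obtain $p_k\le p_0+200\eta R$. Finally, (12) for the last copy gives

$$r(Ux)\le p_k+2\eta R\le p_0+R/8.\qquad\text{Q.E.D.}$$

Just after a long step, the iterate is close to the flow but may have a large residual. The next lemma shows that blocks of increasing duration repair this.

**LEMMA 5:**

Let $U_0,U_1,\dots$ be a finite or infinite sequence of blocks. Suppose that $U_m$ consists of $M_m$ copies of an $\eta_m$-accurate block, with $\eta_m\le2^{-11}$, and let $\theta_m\ge\eta_m^6/M_m$. Suppose that the durations $T_m$ of the blocks $U_m$ satisfy $T_0=1$ and $T_{m+1}\le3T_m$.

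Let $z_0,y\in K$, let $\varrho\ge r(y)$ and $d\ge\max(\gamma\|z_0-y\|,\,r(z_0))$, and put

$$R_m=2^{14}(\varrho+d/T_m).$$

Assume that

$$4\sum_m\theta_mT_m^2R_m^2\le d^2. \tag{14}$$

Then the points $z_{m+1}=U_mz_m$ satisfy

$$r(z_m)\le R_m,\qquad r(z_{m+1})\le R_m/3,\qquad\gamma\|z_{m+1}-S_{T_0+\dots+T_m}y\|\le2d,$$

and $\gamma^2\sum_mE(U_m,z_m,\varrho)\le d^2$.

*Proof:* Clearly $r(z_0)\le R_0$. Suppose that $r(z_i)\le R_i$ for $i\le m$. By (13) and (14),

$$\gamma^2\sum_{i\le m}E(U_i,z_i,\varrho)\le\gamma^2\sum_{i\le m}E(U_i,z_i,R_i)\le d^2.$$

By (10), both $z_m$ and $z_{m+1}$ lie within $2d/\gamma$ of the corresponding points of the flow from $y$. Those points have residual at most $\varrho$. Now (13), together with (7) for $\sigma=1/8$ and $T=T_m/2$, gives

$$r(z_{m+1})\le\varrho+\frac{R_m}8+\frac{1024\,d}{T_m}+\frac{R_m}8\le\frac{5R_m}{16}\le\frac{R_m}3.$$

Since $R_m/3\le R_{m+1}$, the induction continues. Q.E.D.

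### 2.3 The step sizes

We now construct the blocks with long steps. Fix

$$q=240,\qquad\alpha=2^{-96},\qquad\varepsilon=2^{-105}/\gamma.$$

**Proposition 1:**

There are a constant $B\ge1$ and $2^{-11}$-accurate blocks $W_0,W_1,\dots$, depending only on $\gamma$, such that $W_j$ has duration $2^{(1+\varepsilon)j}$ and at most $B2^j$ steps. The block $W_0$ is $2^{-40}$-accurate.

*Proof:* Let $j_0$ be the least integer with $2^{-j_0}\le\varepsilon$. For $j\le j_0$, take $2^{-40}$-accurate blocks from Lemma 3, and choose $B$ large enough for them. Now let $j>j_0$ and $\tau=2^{(1+\varepsilon)j}$.

**1. Construction.** For $0\le m\le j-2$, put

$$\ell(m)=\max(0,\,2m-j-q),\qquad U_m=(W_{\ell(m)})^{2^{m-\ell(m)}}.$$

The block $U_m$ has at most $B2^m$ steps and duration $T_m=2^{m+\varepsilon\ell(m)}$. Thus $T_0=1$ and $2T_m\le T_{m+1}\le3T_m$. Define

$$W_j=\big(H,\ U_0,U_1,\dots,U_{j-2},\ U_{j-2},\dots,U_1,U_0\big),\qquad H=\tau-2\sum_mT_m, \tag{15}$$

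where $H$ denotes a single step and the blocks are executed from left to right. The duration is $\tau$, and the number of steps is at most $1+B(2^j-2)\le B2^j$.

Since $\ell(m)\le j$, we have $H>0$. Since $j-\ell(m)\le q+2(j-m)$ and $2^{-s}\ge1-s$ for $s\ge0$,

$$\frac H\tau\le2^{1-j}+2\varepsilon\sum_{i\ge2}2^{-i}(q+2i)\le(q+7)\varepsilon.$$

Consequently

$$\gamma H\le\alpha\tau,\qquad\alpha\tau\ge1,\qquad\tau/8\le T_{j-2}\le\tau/2.$$

If $\ell(m)>0$, then $U_m$ has $2^{j-m+q}$ copies. If $\ell(m)=0$, it has $2^m$ copies of $W_0$, whose accuracy $\eta$ satisfies $\eta^6=2^{-q}$. In both cases the ratio $\eta^6/M$ in (13) is at most

$$\theta_m=2^{-q}\max(2^{-m},2^{m-j}).$$

These numbers satisfy, uniformly in $j$,

$$\sum_m\theta_m\le3\cdot2^{-240},\qquad\sum_m\theta_m^{1/6}\le20\cdot2^{-40}. \tag{16}$$

To prove accuracy, fix $x\in K$ and $R\ge r(x)$.

**2. The long step and the increasing blocks.** Let $z_0$ be the result of the step $H$ from $x$. Put $y=S_Hx$, $\varrho=R$ and $d=2\alpha\tau R$. By Lemma 1,

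$$\gamma\|z_0-y\|\le\sqrt2\,\gamma HR\le d,\qquad r(z_0)\le(1+H)R\le d.$$

Also $T_mR_m=2^{14}(T_mR+d)\le2^{14}\tau R$, so (16) implies (14).

Let $z$ be the point reached after the first copy of $U_{j-2}$, and put $y'=S_{(\tau+H)/2}x$ and $R'=2^{15}R$. Lemma 5 gives

$$r(z)\le R',\qquad\gamma\|z-y'\|\le4\alpha\tau R. \tag{17}$$

Moreover, $r(y')\le r(S_{\tau/2}x)\le R$.

**3. The decreasing blocks.** Let $w_m$ be the point at which the second copy of $U_m$ starts, so that $w_{j-2}=z$. Put $p_m=r(S_{T_m/2}w_m)$. We show by downward induction that

$$r(w_m)\le R',\qquad p_m\le r(y')+2^{-14}R+15R'\sum_{i>m}\theta_i^{1/6}. \tag{18}$$

By (16), the second inequality implies $p_m\le r(y')+2^{-13}R\le2R$.

For $m=j-2$, we have $T_m/2\ge\tau/16$. By (17), we may apply (8) with the bound $R'$ and $\sigma=\alpha^{1/3}=2^{-32}$. Since $5\sigma R'\le2^{-14}R$, this proves (18).

Suppose that (18) holds for some $m\ge1$. By (13),

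$$r(w_{m-1})\le p_m+R'/8\le R'.$$

By (10) and (13),

$$\gamma\|w_{m-1}-S_{T_m}w_m\|\le2\theta_m^{1/2}T_mR'\le12\,\theta_m^{1/2}R'\,\frac{T_{m-1}}2.$$

Since $r(S_{T_m}w_m)\le p_m$, (8) with $\sigma=3\theta_m^{1/6}$ gives $p_{m-1}\le p_m+15\theta_m^{1/6}R'$. This completes the induction.

**4. Accuracy.** The last block in (15) is $U_0=W_0$. Therefore

$$r(W_jx)\le p_0+2^{-40}R'\le r(S_{\tau/2}x)+2^{-11}R,$$

which is (12). Adding the contributions of the long step, the increasing blocks and the decreasing blocks gives

$$\gamma^2E(W_j,x,R)\le2\alpha^2\tau^2R^2+d^2+4\sum_m\theta_mT_m^2R'^2\le7\alpha^2\tau^2R^2\le2^{-66}\tau^2R^2,$$

which is (11). Q.E.D.

We can now prove the main result.

**THEOREM 1:**

Let $\gamma\ge1$ and $\delta=2^{-106}/\gamma$. There are positive step sizes $h_0,h_1,\dots$, indices $k(N)\le N$ and a constant $C_\gamma$, all depending only on $\gamma$, with the following property.

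Let $K\subseteq R^n$ be closed and convex. Let $f$ be $L$-Lipschitz with asymmetry at most $\gamma$ on $K$, and suppose that $VI(f,K)$ has a solution $x^*$. Then, from any $x_0\in K$, the iterates of the projection algorithm converge to a solution, and for every $N\ge1$,

$$r(x_{k(N)})\le\frac{C_\gamma\,L\,\|x_0-x^*\|}{N^{1+\delta}}. \tag{19}$$

*Proof:* Take $L=1$. The sequence consists of one step of size 1, followed by the blocks

$$U_m=(W_{\ell(m)})^{2^{m-\ell(m)}},\qquad\text{where now }\ \ell(m)=\max(0,\lfloor m/2\rfloor-q),\quad m=0,1,\dots$$

Their durations $T_m=2^{m+\varepsilon\ell(m)}$ satisfy $T_0=1$ and $T_{m+1}\le3T_m$. Since $\delta=\varepsilon/2$, they also satisfy $T_m\ge\frac12\,2^{(1+\delta)m}$.

We apply Lemma 5 with $z_0=x_1$, $y=x^*$, $\varrho=0$ and $\theta_m=2^{-q-m/2}$. The first step is a 2-Lipschitz map that fixes $x^*$, so $\|z_0-x^*\|\le2\|x_0-x^*\|$. By (5), $r(z_0)\le6\|x_0-x^*\|$. We may therefore take $d=6\gamma\|x_0-x^*\|$. Condition (14) holds because $2^{30}\sum\theta_m\le1$. Hence

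$$r(z_m)\le2^{15}d\,2^{-(1+\delta)m}.$$

The point $z_m$ is the iterate $x_{k_m}$, where $k_0=1$ and $k_m\le B2^m$. Let $k(N)$ be the largest $k_m\le N$. For this $m$ we have $N<B2^{m+1}$, which proves (19).

Lemma 5 also shows that $\sum_kh_k^2r(x_k)^2$ is finite. By (6), for every solution $\bar x$ and all $l\ge k$,

$$\|x_l-\bar x\|^2\le\|x_k-\bar x\|^2+2\sum_{i\ge k}h_i^2r(x_i)^2. \tag{20}$$

Thus the iterates are bounded. Since $r(z_m)\to0$ and $A$ has a closed graph, a subsequence of the points $z_m$ converges to a solution $\bar x$. By (20), the whole sequence converges to $\bar x$. Q.E.D.

**Corollary 1:**

In the setting of Theorem 1, let $X^*$ be the solution set. Suppose that $\mathrm{dist}(x,X^*)\le r(x)/\mu$ on $K$ for some $0<\mu\le L$; this holds if $f$ is strongly monotone with constant $\mu$. Then periodic step sizes, depending only on $\gamma$, $L$ and $\mu$, reduce the distance to $X^*$ by a factor $2^p$ within $O_\gamma\big(p\,(L/\mu)^{1/(1+\delta)}\big)$ steps, for every integer $p\ge1$.

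*Proof:* Let $N$ be the least positive integer with $N^{1+\delta}\ge2C_\gamma L/\mu$. By (19), the first $k(N)$ steps halve the distance to $X^*$. Repeat them. Q.E.D.

**Remarks:**

1. Unbounded steps are necessary. Suppose that $L=1$ and $h_k\le\bar h$, where $\bar h\ge1$. For $f(x)=x/(2N\bar h)$ on the line and $x_0=1$, each of the first $N$ iterates has residual at least $1/(4N\bar h)$.
2. Estimate (19) concerns the iterates $x_{k(N)}$. Just after a long step, the residual can be much larger.

## 3 On the asymmetry condition and the limits of acceleration

### 3.1 The norm condition and the angle of the Jacobian matrix

The numerical range of a real matrix $M$ is the set of numbers $z^*Mz$ for complex unit vectors $z$. Let $f$ be continuously differentiable on a neighborhood of $K$. We say that $f$ has **angle at most $\varphi$** on $K$ if, for all $x\in K$, the numerical range of $\nabla f(x)$ lies in the sector

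$$\Sigma_\varphi=\{se^{i\theta}:\ s\ge0,\ |\theta|\le\varphi\}.$$

The next proposition turns this pointwise condition into the global condition (3).

**Proposition 2:**

If $f$ has angle at most $\varphi<\pi/2$ on $K$, then it has asymmetry at most $9/\cos\varphi$.

*Proof:* The function $f$ is monotone, since its Jacobian matrix is positive semidefinite on $K$.

Let $e_1,e_2,e_3\in R^2$ be the unit vectors at angles $2\pi/3$, $4\pi/3$ and $2\pi$, and let $J$ be the rotation by $\pi/2$. Given $x_1,x_2,x_3\in K$, choose $\bar x$ and a matrix $Q$ with $\bar x+Qe_i=x_i$. On the triangle with vertices $e_i$, define $F(p)=Q^tf(\bar x+Qp)$. The function $F$ also has angle at most $\varphi$, and the quantities in (3) are

$$D=3\sum_iF(e_i)^te_i,\qquad\Gamma=\sqrt3\sum_iF(e_i)^tJe_i.$$

Testing $\nabla F$ on the vector $(1,\sqrt{-1})$ gives $|\mathrm{curl}\,F|\le\tan\varphi\;\mathrm{div}\,F$. Let $w(p)=(\tan\varphi)p\pm Jp$. By Green's theorem, the mean of $F(p)^tw(p)$ over the circle $\|p\|=1/4$ is nonnegative for either sign.

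Put $\kappa=1/\cos\varphi$, and on this circle define

$$\mu_i(p)=\tfrac13\kappa+\tfrac23\,(w(p)+\kappa p)^te_i.$$

Since $\|w(p)\|=\kappa/4$, these weights are nonnegative. They satisfy $\sum_i\mu_i(p)(e_i-p)=w(p)$. By monotonicity,

$$\sum_i\mu_i(p)F(e_i)^t(e_i-p)\ge F(p)^tw(p).$$

Over the circle, the mean of $\mu_i(p)$ is $\kappa/3$, and the mean of $\mu_i(p)p$ is $[(\kappa+\tan\varphi)e_i\mp Je_i]/48$. Taking means and multiplying by 48, we obtain

$$(15\kappa-\tan\varphi)\frac D3\pm\frac{\Gamma}{\sqrt3}\ge0.$$

Thus $|\Gamma|\le5\sqrt3\,\kappa D\le9\kappa D$. Q.E.D.

Combining Proposition 2 with Theorem 1 gives the following result.

**THEOREM 2:**

Suppose that $f$ is $L$-Lipschitz with angle at most $\varphi<\pi/2$ on $K$, and that $VI(f,K)$ has a solution. Then the conclusions of Theorem 1 hold with $\delta=2^{-110}\cos\varphi$. The step sizes $h_k$, the indices and the constant depend only on $\varphi$.

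**Remarks:**

1. *The norm condition.* Suppose that for each $x\in K$ there is a symmetric positive definite matrix $G(x)$ with
$$\|I-G(x)^{-1/2}\nabla f(x)G(x)^{-1/2}\|\le\lambda<1.$$
This is the condition of Pang and Chan, in the form (19) of [15], with a uniform constant. It gives $|z^*\nabla f(x)z-z^*G(x)z|\le\lambda z^*G(x)z$, so $f$ has angle at most $\arcsin\lambda$. The algorithm does not use $G(x)$, and needs no bound on its conditioning or its variation.

2. *The condition of Hammond and Magnanti [12].* Suppose that $M=\nabla f(x)$ is positive definite and $M^2$ is positive semidefinite. Write $M=P+Z$, with $P$ symmetric and $Z$ skew. Then $Z^tZ\preceq P^2$, so $\|ZP^{-1}\|\le1$. The skew matrix $P^{-1/2}ZP^{-1/2}$ is similar to $ZP^{-1}$, so its norm is also at most one. Hence the angle is at most $\pi/4$.

3. *Angle-bounded operators.* Brézis and Browder [7] studied the condition
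$$(f(x)-f(z))^t(z-y)\le\sigma\,(f(x)-f(y))^t(x-y).$$
For $\sigma\ge1$, it says that each sum in (4) is at least $(1-\sigma)$ times one of the three terms of $D$. It therefore implies (3) with $\gamma=2\sigma-1$.

### 3.2 The largest possible gain

We next show that the gain in Theorems 1 and 2 has the right order, even in comparison with methods that have unlimited memory. The exponent below is the one predicted by the classical theory for linear systems [10]. The proof uses a resisting oracle, as in Nemirovski [17], and the shifted Grünwald matrix of fractional differentiation [16].

**THEOREM 3:**

Let $0<\varphi<\pi/2$ and $\beta=2-2\varphi/\pi$. There is a constant $c_\varphi>0$ with the following property. Let $N\ge1$ and $n\ge2N+2$, and consider a deterministic method that starts at $0\in R^n$, evaluates $f$ at $N$ points, and returns a point $y$. Then some affine 1-Lipschitz function $f$, with angle at most $\varphi$ and a zero $x^*\ne0$, satisfies

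$$\|f(y)\|\ge c_\varphi\|x^*\|N^{-\beta}.$$

*Proof:* Write $(1-z)^\beta=\sum_{i\ge0}g_iz^i$, and let $g_i=0$ for $i<0$. Since $1<\beta<2$, we have $g_0=1$, $g_1=-\beta$, $g_i>0$ for $i\ge2$, and $\sum g_i=0$.

Let $m=N+1$, and let $M$ be the $m\times m$ matrix with entries $M_{jk}=-g_{k-j+1}$. It is a Toeplitz matrix with symbol

$$-e^{-i\theta}(1-e^{i\theta})^\beta=(2\sin(\theta/2))^\beta\,e^{-i\varphi(\theta-\pi)/\pi},\qquad0<\theta<2\pi.$$

Hence $M$ is positive definite, $\|M\|\le4$, and the numerical range of $M$ lies in $\Sigma_\varphi$.

The off-diagonal entries of $M$ are nonpositive, so $M^{-1}$ has nonnegative entries. Let $e$ be the first coordinate vector. The row sums satisfy $M\mathbf 1\ge e$. Thus $M^{-1}e\in[0,1]^m$ and $\|M^{-1}e\|\le\sqrt m$.

Let $\xi_j$ be the coefficient of $z^{j-1}$ in $(1-z)^{-\beta}$, for $1\le j\le m$. Then $\xi_1=1$ and $\|\xi\|=O_\varphi(m^{\beta-1/2})$. Since $(1-z)^\beta(1-z)^{-\beta}=1$, the first $m-1$ entries of $\xi^tM$ vanish. Therefore

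$$\|Mv-e\|\ge1/\|\xi\|\qquad\text{whenever } v_m=0. \tag{21}$$

Take $f(x)=\frac14Q(MQ^tx-e)$, where the orthonormal columns $u_1,\dots,u_m$ of $Q$ are chosen as the method runs. Let $y_1,\dots,y_N$ be its queries and $y_m=y$. Once $y_t$ is known, choose $u_t$ orthogonal to $y_1,\dots,y_t$ and to $u_1,\dots,u_{t-1}$.

Then $Q^ty_t$ is supported on the first $t-1$ coordinates. Since $M_{jk}=0$ for $j>k+1$, the value $f(y_t)$ depends only on $u_1,\dots,u_t$, so the construction is consistent. The last coordinate of $Q^ty$ is zero. Now (21), with $x^*=QM^{-1}e$, proves the theorem. Q.E.D.

Since $\beta-1\le\cos\varphi$, no deterministic method gains more than $\cos\varphi$ in the exponent. By Proposition 2, no such method gains more than $9/\gamma$ on the class of Theorem 1 when $\gamma>9$. Step sizes alone thus obtain a fixed fraction of the largest possible gain, however asymmetric the problem.

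**Corollary 2:**

Let $\Omega$ be a compact, convex subset of the closed right half-plane. Suppose that it is symmetric about the real axis, contains $0$, and contains a positive real number. Consider all continuously differentiable functions $f:R^n\to R^n$, in all dimensions, whose Jacobian matrices have numerical range in $\Omega$. The following statements are equivalent.

1. $\Omega\subseteq\Sigma_\varphi$ for some $\varphi<\pi/2$.
2. For some $\delta>0$, the projection algorithm with one fixed sequence of step sizes and indices $k(N)\le N$ achieves $r(x_{k(N)})=O(\|x_0-x^*\|N^{-1-\delta})$, uniformly over all solvable problems $VI(f,K)$ with such an $f$.
3. For some $\delta>0$, a deterministic method with $N$ evaluations achieves this bound when $K=R^n$.

*Proof:* All these functions are Lipschitz with constant $2\max_{z\in\Omega}|z|$. So statement 1 implies statement 2 by Theorem 2, and statement 2 clearly implies statement 3.

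If statement 1 fails, then for every $\varphi<\pi/2$, convexity and symmetry show that $\Omega$ contains all sufficiently small points of $\Sigma_\varphi$. The class then contains a fixed positive multiple of every function in Theorem 3. Hence $\delta\le1-2\varphi/\pi$ for all $\varphi<\pi/2$, and statement 3 fails. Q.E.D.

### 3.3 Averaging for fixed point problems

Algorithmic maps are often compositions of simpler maps. Composition destroys the gradient structure, but it preserves bounded asymmetry. For products of linear projections, the corresponding fact about numerical ranges is due to Delyon and Delyon [9].

**Proposition 3:**

Let $T_1,\dots,T_m:R^n\to R^n$ be firmly nonexpansive, and suppose that each $I-T_j$ has asymmetry at most $\gamma_0$. Then $I-T_m\circ\dots\circ T_1$ has asymmetry at most $2\gamma_0+m-1$.

*Proof:* The composition is nonexpansive, so the function is monotone. The form $D$ is symmetric and positive semidefinite; write $D(a)=D(a,a)$. Subtracting from the triple $a$ its mean and applying Cauchy's inequality gives $|\Gamma(a,b)|\le\sqrt{D(a)D(b)}$.

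Let $x^0$ be a triple. Put $x^j=T_jx^{j-1}$ componentwise, $v^j=x^{j-1}-x^j$ and $v=\sum v^j$. Firm nonexpansiveness gives $D_j:=D(v^j,x^{j-1})\ge D(v^j)$. Therefore

$$2D(v,x^0)\ge D(x^0)-D(x^m)=\sum_j\big(2D_j-D(v^j)\big)\ge\sum_jD_j.$$

On the other hand,

$$|\Gamma(v,x^0)|=\Big|\sum_j\Gamma(v^j,x^{j-1})+\sum_{i<j}\Gamma(v^j,v^i)\Big|\le\Big(\gamma_0+\frac{m-1}2\Big)\sum_jD_j.$$

Combining the two inequalities proves the claim. Q.E.D.

**THEOREM 4:**

Let $T:R^n\to R^n$ be nonexpansive with a fixed point $x^*$, and suppose that $I-T$ has asymmetry at most $\gamma$. With the weights $a_k=h_k/2$, the iterates

$$x_{k+1}=(1-a_k)x_k+a_kT(x_k)$$

converge to a fixed point, and

$$\|x_{k(N)}-T(x_{k(N)})\|\le2C_\gamma\|x_0-x^*\|N^{-1-\delta},\qquad\delta=2^{-106}/\gamma.$$

If $T$ is a composition of $m$ projections onto closed convex sets, or of $m$ proximal maps of closed proper convex functions, we may take $\gamma=m+1$.

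*Proof:* Apply Theorem 1 with $f=I-T$, $K=R^n$ and $L=2$. A proximal map $T_j$ is firmly nonexpansive, and $I-T_j$ is the gradient of a convex function, its Moreau envelope. So Proposition 3 applies with $\gamma_0=1$. Q.E.D.

This is the averaging scheme of [15], except that some weights exceed one. The convex sets need not intersect. When they do not, the fixed points of $T$ describe the cycles of the method of periodic projections. For $m\ge3$, Baillon, Combettes and Cominetti [3] showed that no functional characterizes these cycles as its minimizers over the sets, for all choices of the sets.

## 4 Applications in transportation networks

Consider a network with fixed travel demands and link/path incidence matrix $\Delta$. The feasible path flows $F$ form a product $K$ of simplices, and the link loads are $v=\Delta F$. Let the link cost function $c(v)$ be continuously differentiable. The path cost function is $C(F)=\Delta^tc(\Delta F)$, and the user equilibria are the solutions of $VI(C,K)$.

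Strong monotonicity is generally lost in passing from links to paths. Magnanti and Perakis showed that strong-f-monotonicity survives, with a constant that depends on the size of the network. The asymmetry bound survives unchanged.

**Proposition 4:**

If $c$ has asymmetry at most $\gamma$ on $\Delta K$, then so does $C$ on $K$. This is the case with $\gamma=9/\sqrt{1-\lambda^2}$ if, for some $0<\lambda<1$, every link $i$ and every feasible load,

$$\sum_{j\ne i}\Big(\Big|\frac{\partial c_i}{\partial v_j}\Big|+\Big|\frac{\partial c_j}{\partial v_i}\Big|\Big)\le2\lambda\,\frac{\partial c_i}{\partial v_i}. \tag{22}$$

*Proof:* We have $C(F)^t(F'-F'')=c(\Delta F)^t(\Delta F'-\Delta F'')$. So $D$ and $\Gamma$ take the same values for a triple of path flows as for the induced link loads.

Let $G$ be the diagonal part of $\nabla c$. Condition (22) and the inequality $2|z_i||z_j|\le|z_i|^2+|z_j|^2$ give $|z^*(\nabla c-G)z|\le\lambda z^*Gz$. Hence $c$ has angle at most $\arcsin\lambda$, and Proposition 2 applies. Q.E.D.

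Since $K$ is compact, an equilibrium exists and $C$ is Lipschitz on $K$. Under (22), Theorem 1 therefore applies to the path flow projection algorithm. The total excess travel cost $\max_{F'\in K}C(F)^t(F-F')$ is at most $r(F)\,\mathrm{diam}\,K$, so at the iterate $F_{k(N)}$ it is $O(N^{-1-\delta})$. The exponent depends only on $\lambda$, and not on the network.

**Example:**

Let three links have costs

$$c_1(v)=v_1^4+v_1+v_2+5,\qquad c_2(v)=v_2^4+v_2+5,\qquad c_3(v)=30.$$

Traffic on the second link delays the first, but not conversely, and the third link is uncongested. The function $c$ is neither a gradient nor strongly monotone on the nonnegative orthant. It satisfies (22) there with $\lambda=1/2$.

## 5 Conclusions and open questions

For solvable Lipschitz problems with asymmetry at most $\gamma$, a fixed sequence of step sizes improves the exponent of the projection algorithm, at predetermined iterates, by an amount of order $1/\gamma$. For large $\gamma$, no deterministic method improves it by a larger order. The proof uses no function values, and it uses the asymmetry bound only through one smoothing estimate for the flow. The result covers the strict norm condition, the condition of Hammond and Magnanti, compositions of projections, and networks with diagonally dominant interactions.

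We have determined only the order of the gain, which leaves several questions open.

What is the exact exponent attainable by step sizes alone at a given angle? Is it strictly smaller than the exponent of Theorem 3?

Is there a simple sequence of step sizes whose gain is large enough to be observed in computation?

Can a line search, such as that of the generalized steepest descent method, find suitable long steps without knowledge of $\gamma$?
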